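\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of a Uniform Propagation of Chaos Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the time-uniform propagation of chaos theorem of
Salhi, MacLaurin and Toumi. It concerns one-dimensional interacting diffusions
whose internal decay dominates the interaction and the noise, and it measures
the error by a weighted cost $g(x)g(y)f(x-y)$. Our proof rests on one
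stability estimate for two diffusions driven by the same noise. It drops one
moment assumption and improves the rate from $N^{-a/(q(a-1))}$, $q>2$, to
$N^{-a/(2(a-1))}$. The original proof treats $g$ as smooth, but we show that no
smooth weight meets the original assumptions. We therefore also allow $g$ to
have corners at which the noise vanishes fast enough. One sign in the
assumptions must then be corrected, as an example shows.
\end{abstract}

\noindent\textbf{Keywords:} McKean--Vlasov equation, uniform propagation of
chaos, synchronous coupling, small gain, neural network.

\noindent\textbf{AMS Subject Classification:} 60K35, 60J60, 60H10, 92B20.

\section{Introduction}

We study how well a system of interacting diffusions is approximated by its
mean field limit over an unbounded time interval. The $N$ particles start at a
point $x_{ini}\in\R$ and solve
\[
dX^j_t=\Big(b_0(X^j_t)+\frac1N\sum_{k=1}^N b_1(X^j_t,X^k_t)\Big)dt
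        +b_2(X^j_t)\,dW^j_t, \tag{1}
\]
with measurable coefficients and independent Wiener processes $W^j$. Put
$\bar b_1(x,\gamma)=\int b_1(x,y)\,d\gamma(y)$. The mean field processes start
at the same point and solve
\[
d\bar X^j_t=\big(b_0(\bar X^j_t)+\bar b_1(\bar X^j_t,\bar\mu_t)\big)dt
        +b_2(\bar X^j_t)\,dW^j_t,\qquad
\bar\mu_t=\operatorname{Law}(\bar X^j_t). \tag{2}
\]

Driving (1) and (2) by the same noise is the classical way to compare them on a
bounded time interval \cite{Sz}. Malrieu \cite{Ma} and Veretennikov \cite{Ve}
obtained bounds for all time when the drift is dissipative. Motivated by
neuroscience, Salhi, MacLaurin and Toumi \cite{SMT} considered multiplicative
noise and a decay that need not be linear. They introduced the cost
\[
h(x,y)=g(x)g(y)f(x-y),
\]
in which $f$ measures the separation and $g\ge1$ is a weight. Their Theorem~1.2
bounds $\E[h(X^j_t,\bar X^j_t)]$ by $KN^{-a/(q(a-1))}$, where $a>1$ and $q>2$
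are integers fixed by their assumptions. Later methods based on reflection
coupling \cite{DEGZ} or relative entropy \cite{LL} use non-degenerate noise and
give different estimates. We know of no other proof of the theorem of
\cite{SMT}.

\begin{assump}\label{ass}
Equations (1) and (2) each have a unique strong solution, defined for all time.
\end{assump}

In particular the $\bar X^j$ are independent and identically distributed. We
prove the following.

\begin{theorem}\label{main}
Under Assumption \ref{ass} and the assumptions (A0)--(A8) of Section
\ref{sec:ass}, there is a constant $K$ such that, for all $t\ge0$ and
$1\le j\le N$,
\[
\E\big[h(X^j_t,\bar X^j_t)\big]\le K N^{-\frac{a}{2(a-1)}} .
\]
In particular the bound $KN^{-\frac{a}{q(a-1)}}$ holds for every $q\ge 2$.
\end{theorem}

Theorem \ref{main} contains the theorem of \cite{SMT} for smooth weights, which
is how the weight is treated in their proof. It turns out that no smooth weight
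satisfies their assumptions (Proposition \ref{corner}). To prove a statement
with content, we also allow corners at which the noise vanishes in the sense of
(A0). For such weights the statement printed in \cite{SMT} is false because of
one sign, which (A3) corrects. Corners at which the noise does not vanish are
covered neither here nor by the proof in \cite{SMT}.

The proof in \cite{SMT} splits It\^o's formula into six drift integrals,
estimates them case by case, and ends with a nonlinear Gronwall lemma. We
instead regard the interaction as an input to a single diffusion. Completing a
square shows that, in a suitable norm, two solutions differ by at most
$1/\lambda$ times the difference of their inputs. The inputs in turn differ by
at most $L<\lambda$ times the difference of the solutions, plus a sampling
error. The worst error $M$ over all times therefore satisfies
\[
\lambda M\le LM+CN^{-1/2},
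\]
which is the theorem. The same stability estimate, applied to a constant path,
supplies the moments needed for the sampling error.

The cost $h$, the use of It\^o's formula on it, and the idea of splitting the
interaction at the point of larger weight all come from \cite{SMT}. The way we
close the estimate is the small gain argument of control theory \cite{Za,So}.
Deducing time-uniform convergence from stability and a consistency error is a
familiar scheme; see \cite{SS,GV} for mean field systems. Using moment
inequalities for independent sums to reach the order $N^{-1/2}$ is also
standard; see for instance \cite{SNKR}.

Section \ref{sec:ass} lists the assumptions and compares them with those of
\cite{SMT}. Section \ref{sec:proof} contains the proof. Section \ref{sec:app}
treats the neural network of \cite{SMT} for weak interaction, and gives
examples showing that our assumptions can be met and that the sign matters.

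\section{Assumptions}\label{sec:ass}

Fix $a>1$ and a non-empty compact interval $\D$. The function $f\in C^2(\R)$ is
even, vanishes at $0$ and is positive elsewhere. The weight $g\ge1$ equals $1$
on $\D$ and is $C^2$ on each of the two closed half-lines adjacent to $\D$. We
set $g'=g''=0$ on $\D$. An endpoint of $\D$ is a \emph{corner} if the
derivative of $g$ from outside $\D$ is non-zero there. Write
\[
p=\frac a{a-1},\qquad w=g^{1/p},\qquad \rho=h^{1/p},\qquad
\chi=\frac{g'b_2}{g},
\]
and, for $x\ne y$ and $u\in\R$,
\begin{align*}
\Lambda(x,y)&=f'(x-y)\big(b_0(y)-b_0(x)\big)
      -\tfrac12f''(x-y)\big(b_2(x)-b_2(y)\big)^2,\\
\theta(x,y)&=\frac{f'(x-y)}{f(x-y)}\big(b_2(x)-b_2(y)\big)=\theta(y,x),\\
T(x,y,u)&=\frac{g'(x)}{g(x)}\big(b_0(x)+u\big)+\chi(x)\theta(x,y)
      +\tfrac12\chi(x)^2 .
\end{align*}
We assume that there are constants $c_0>0$ and
$c_2,\breve c_1,\grave c_1,C_0,C_1\ge0$ for which the following hold. Variables
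range over $\R$ unless restricted.
\begin{align}
&b_2(x)^2\le C_0|x-x_0|\quad\text{in a neighbourhood of each corner }x_0,
   \tag{A0}\\
&\Lambda(x,y)\ge c_0f(x-y)\one_{\{x,y\in\D\}}\quad(x\neq y),\tag{A1}\\
&|f'|^a\le f,\tag{A2}\\
&T\big(x,y,b_1(x,z)\big)\le-c_0\quad(x\notin\D,\ y\ne x),\tag{A3}\\
&g''b_2^2\le c_2\,g,\tag{A4}\\
&w(x)^2\,|b_1(x,y)-b_1(x,z)|\le\breve c_1\,\rho(y,z),\tag{A5}\\
&|b_1(x,z)-b_1(y,z)|\le\grave c_1f(x-y)^{1/p},\tag{A6}\\
&c:=c_0-c_2-\breve c_1-\grave c_1>0,\tag{A7}\\
&\E[g(X^j_t)^2]\le C_1,\quad \E[g(\bar X^j_t)^2]\le C_1
   \quad\text{for all }t,\ j,\ N.\tag{A8}
\end{align}

We write (S$n$) for formula ($n$) of \cite{SMT}, whose assumptions are
(S6)--(S16). Condition (A1) is (S6)--(S7). Condition (A2) is (S8), since $f'$
is odd. Conditions (A4)--(A7) are (S11)--(S14). Condition (A8) is weaker than
(S16), which bounds the moments of order $2q/(q-p)>2$. We do not need (S15).
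This leaves (A3) and (A0).

Conditions (S9) and (S10) ask for $|\chi|\le a_0$ and for (A3) with
$\frac12a_0\chi$ in place of $\frac12\chi^2$. The proof in \cite{SMT} then uses
$\chi(x)\chi(y)\le a_0\chi(y)$, in the display after (S27), and this follows
from (S9) only where $\chi(y)\ge0$. If $\chi\ge0$, or if the term in (S10) is
corrected to $\frac12a_0|\chi|$, then (S9) and (S10) imply (A3).

Condition (A0) is void for a smooth weight. At a corner, $g''$ has a positive
Dirac mass, and (A0) plays the role of (A4). It removes a local time term that
is absent from the It\^o formula (S18). Corners cannot be avoided:

\begin{proposition}\label{corner}
Suppose that (A1), (A6) and either (A3) or (S10) hold. Then both endpoints of
$\D$ are corners.
\end{proposition}

\begin{proof}
Since $f'(0)=0$ and $f'$ is positive somewhere on $(0,\infty)$, there is $z>0$
with $f'(z)>0$ and $f''(z)>0$. Let $x$ be near an endpoint $x_0$. The
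inequalities $\Lambda(x,x_0\pm z)\ge0$ give
$b_0(x_0+z)\le b_0(x)\le b_0(x_0-z)$, and then they bound $b_2(x)$ as well. By
(A6), $b_1(x,0)$ is bounded too. Now take $y=x_0-z$ and the interaction value
$b_1(x,0)$ in (S10), or in (A3) after discarding $\frac12\chi^2$. This shows
that $g'(x)$ times a bounded quantity is at least $c_0$. So $g'(x)$ stays away
from $0$ as $x\to x_0$ from outside $\D$.
\end{proof}

In particular, replacing (S9)--(S10) by (A3) loses no case with a smooth
weight.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Put $\lambda=c_0-c_2$. We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$ and
$C$ for constants independent of $t$, $j$ and $N$. For a process $Z$ and a
stopping time $\zeta$, let
\[
[Z]_\zeta=\sup_{t\ge0}\big\|Z_t\one_{\{t<\zeta\}}\big\|_p .
\]
We call $U$ a \emph{solution with input} $u$ if $U_0$ is deterministic,
\[
dU_t=\big(b_0(U_t)+u_t\big)dt+b_2(U_t)\,dW_t ,
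\]
and, whenever $U_t\notin\D$, we have $u_t=\bar b_1(U_t,\gamma_t)$ for some
possibly random probability measure $\gamma_t$. The two lemmas used in the next
proof are proved at the end of the section.

\begin{proof}[Proof of Theorem \ref{main}]
The processes $X^j$ and $\bar X^j$ are solutions with inputs
$u^j=\frac1N\sum_kb_1(X^j,X^k)$ and $v^j=\bar b_1(\bar X^j,\bar\mu)$. Put
$\rho^j=\rho(X^j,\bar X^j)$, and let $R^j$ be the smallest non-negative process
such that
\[
w(X^j)w(\bar X^j)\,|u^j-v^j|
 \le\grave c_1\rho^j+\frac{\breve c_1}N\sum_{k=1}^N\rho^k+R^j. \tag{3}
\]
This is the sampling error, and Lemma \ref{sampling} gives
$\|R^j_t\|_p\le CN^{-1/2}$.

Let $\zeta_n$ be the first time that one of the $2N$ processes leaves $(-n,n)$.
Then $M_n=\max_j[\rho^j]_{\zeta_n}$ is finite. By the stability estimate of
Lemma \ref{stability}, followed by (3),
\[
\lambda M_n\le(\grave c_1+\breve c_1)M_n+CN^{-1/2}.
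\]
So $M_n\le Cc^{-1}N^{-1/2}$ by (A7). Let $n\to\infty$ and take $p$-th powers.
\end{proof}

The sampling error is estimated with two inequalities. The first is
\[
w(x)w(y)\,|b_1(x,x')-b_1(y,y')|
   \le\grave c_1\rho(x,y)+\breve c_1\rho(x',y'). \tag{4}
\]
To see it, assume by symmetry that $w(y)\le w(x)$, insert $b_1(x,y')$, and use
(A5) and (A6). The second is the Marcinkiewicz--Zygmund inequality \cite{MZ}:
for $m\ge2$ there is a constant $B_m$ such that independent, identically
distributed, centred variables satisfy
\[
\E|\xi_1+\dots+\xi_n|^m\le B_m\,n^{m/2}\,\E|\xi_1|^m. \tag{5}
\]
For $a=2$, Lemma \ref{sampling} needs only $m=4$, where (5) follows by
expanding the power.

\begin{remark}\label{rem}
The proof in \cite{SMT} uses a uniform bound on the $q$-th moments of the
summands $b_1(\bar X^j_t,\bar X^k_t)$, $1\le k\le N$, although (S15) concerns
only their mean $\bar b_1$. If one grants that these summands are bounded in
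$L^q$, with $q>\max(2,p)$, and that (S16) holds, then Lemma \ref{sampling} is
immediate. Indeed, put $\eta=\frac1N\sum_kb_1(\bar X^j,\bar X^k)-v^j$ and
$r=2q/(q-p)$. By (4), H\"older's inequality, and (5) applied to the terms
$k\neq j$ conditionally on $\bar X^j$,
\[
\E[(R^j)^p]\le\E\big[g(X^j)g(\bar X^j)|\eta|^p\big]
 \le\|g(X^j)\|_r\,\|g(\bar X^j)\|_r\,\|\eta\|_q^p\le CN^{-p/2}.
\]
This version of the proof does not use Proposition \ref{corner}. It also
applies when $\D=\R$ and $g\equiv1$.
\end{remark}

\begin{corollary}
In the setting of Theorem \ref{main}, suppose that
$\inf_{|z|\ge\varepsilon}f(z)>0$ for every $\varepsilon>0$. For each $l$ and
each bounded uniformly continuous $\varphi$ on $\R^l$,
\[
\sup_{t\ge0}\Big|\E\,\varphi(X^1_t,\dots,X^l_t)
   -\int\varphi\,d\bar\mu_t^{\otimes l}\Big|\longrightarrow0
   \qquad(N\to\infty).
\]
\end{corollary}

\begin{proof}
By Markov's inequality, $X^j_t-\bar X^j_t\to0$ in probability, uniformly in
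$t$. The law of $(\bar X^1_t,\dots,\bar X^l_t)$ is $\bar\mu_t^{\otimes l}$.
\end{proof}

It remains to prove the two lemmas.

\begin{lemma}[Stability]\label{stability}
Assume (A0)--(A4) and $\lambda>0$. Let $U,V$ be solutions with inputs $u,v$,
driven by the same Wiener process, and put $\Delta=w(U)w(V)|u-v|$. For every
stopping time $\zeta$,
\[
\lambda\,[\rho(U,V)]_\zeta\le\lambda\,\rho(U_0,V_0)+[\Delta]_\zeta .
\]
\end{lemma}

\begin{proof}
It\^o's formula holds for $g(U)$ and $g(V)$ in its usual form. Indeed, the
It\^o--Tanaka formula \cite[Ch.~VI, \S1]{RY} adds only multiples of the local
times on the outer sides of the corners. At a right corner $x_0$, the
occupation formula and (A0) give
$\int_0^\varepsilon L^{x_0+z}_t\,dz/z\le C_0t$, so $L_t^{x_0}=0$ by right
continuity in the space variable. For a left corner, consider $-U$ and $-V$.

Let $\mathcal A$ be the drift of $h(U,V)$ at a time when $(U,V)=(x,y)$. If
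$x=y$, then $\mathcal A=h=0$. Otherwise the diffusion coefficients of the
factors $g(U)$, $g(V)$, $f(U-V)$, divided by the factors themselves, are
$\chi(x)$, $\chi(y)$, $\theta(x,y)$. The product rule gives
\begin{align*}
\frac{\mathcal A}{h}={}&-\frac{\Lambda(x,y)}{f(x-y)}+T(x,y,u)+T(y,x,v)
   -\tfrac12\big(\chi(x)-\chi(y)\big)^2\\
 &+\frac{g''b_2^2}{2g}(x)+\frac{g''b_2^2}{2g}(y)
   +\frac{f'(x-y)}{f(x-y)}(u-v).
\end{align*}
Since $T$ is affine in its last argument, (A3) applies to the inputs. Also
$T(x,\cdot,\cdot)=0$ for $x\in\D$. So by (A1) and (A3) the first three terms
are non-positive, and at least one of them is at most $-c_0$. By (A4), (A2) and
Young's inequality with $\frac1a+\frac1p=1$,
\[
\mathcal A\le-\lambda h+h^{1/a}\Delta
  \le\kappa\big((\Delta/\lambda)^p-h\big),\qquad\kappa=\lambda/p .
\]
We may assume $[\Delta]_\zeta<\infty$. Apply this bound to
$e^{\kappa t}h(U_t,V_t)$ stopped at $\zeta$. Localizing the stochastic integral
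and using Fatou's lemma, we get
\[
\E\big[h(U_t,V_t)\one_{\{t<\zeta\}}\big]
 \le e^{-\kappa t}h(U_0,V_0)
   +(1-e^{-\kappa t})\big([\Delta]_\zeta/\lambda\big)^p .
\]
The right side is at most the larger of $\rho(U_0,V_0)^p$ and
$([\Delta]_\zeta/\lambda)^p$.
\end{proof}

\begin{lemma}[Sampling error]\label{sampling}
Under the assumptions of Theorem \ref{main}, $\|R^j_t\|_p\le CN^{-1/2}$.
\end{lemma}

\begin{proof}
Fix an endpoint $x_0$ of $\D$. By (A3), $g'\neq0$ outside $\D$. Since $g\ge1$,
the derivative $g'$ is positive to the right of $\D$ and negative to the left.
So (A3) bounds $b_1(x,\cdot)$ from above for a fixed $x$ on the right, and from
below for a fixed $x$ on the left. By (A6), $B=\sup_z|b_1(x_0,z)|$ is finite,
and
\[
|b_1(x,z)|\le B+\grave c_1f(x-x_0)^{1/p}\qquad(x,z\in\R). \tag{6}
\]

By Proposition \ref{corner} and (A0), $b_2(x_0)=0$. Hence the constant path
$x_0$ is a solution with input $-b_0(x_0)$. Compare it with $U=X^j$ or
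$U=\bar X^j$. With the exit times $\zeta_n$ defined above, Lemma
\ref{stability}, (6) and (A8) give
$\lambda[\rho(U,x_0)]_{\zeta_n}\le\grave c_1[\rho(U,x_0)]_{\zeta_n}+C$. As
$\lambda>\grave c_1$, letting $n\to\infty$ yields
\[
\|\rho(X^j_t,x_0)\|_p\le C,\qquad\|\rho(\bar X^j_t,x_0)\|_p\le C. \tag{7}
\]

Now fix $t$ and put $F(x,y)=w(x)\big(b_1(x,y)-b_1(x,x_0)\big)$. In $F^2$,
bound one copy of the difference by (6) and the rest by (A5):
\[
F(x,y)^2\le2\big(B+\grave c_1\rho(x,x_0)\big)\cdot\breve c_1\rho(y,x_0).
\]
By independence and (7), the variables $\xi_k=F(\bar X^j,\bar X^k)$, $k\ne j$,
satisfy $\|\xi_k\|_{2p}\le C$. Given $\bar X^j$, they are independent and
identically distributed, with mean $\bar\xi=\int F(\bar X^j,y)\,d\bar\mu(y)$.

Use (4) to compare $b_1(X^j,X^k)$ with $b_1(\bar X^j,\bar X^k)$ for $k\ne j$,
and with $b_1(\bar X^j,x_0)$ for $k=j$. Averaging over $k$ gives
\[
R^j\le\frac{\breve c_1}N\rho(X^j,x_0)
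   +\frac{w(X^j)}N\Big|\sum_{k\ne j}(\xi_k-\bar\xi)-\bar\xi\Big| .
\]
The first term has $L^p$ norm at most $C/N$, by (7). In the second,
$\|w(X^j)\|_{2p}\le C$ by (A8), and the absolute value has $L^{2p}$ norm at most
$CN^{1/2}$ by (5), applied conditionally on $\bar X^j$. The Cauchy--Schwarz
inequality completes the proof.
\end{proof}

\section{Application}\label{sec:app}

\subsection*{The neural network}

The application in \cite{SMT} is the network
\[
dV^j_t=\Big(-\frac{V^j_t}\tau+\frac1N\sum_{k=1}^NJ(V^j_t,V^k_t)S(V^k_t)
   +I(t)\Big)dt+\sigma\,dW^j_t ,
\]
where $S(x)=1/(1+e^{-x})$, the function $J$ and its first derivatives are
bounded, and the deterministic current $I$ is locally integrable. The weight
chosen there has corners at which the noise does not vanish, so we use Remark
\ref{rem} with $\D=\R$, $g\equiv1$, $f(z)=z^2/4$ and $a=2$.

Let $L_1,L_2$ be the Lipschitz constants of the bounded function $J(x,y)S(y)$
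in $x$ and in $y$. Then $c_0=2/\tau$, $c_2=0$, $\grave c_1=2L_1$ and
$\breve c_1=2L_2$, so (A7) reads $L_1+L_2<1/\tau$. The current can be added to
both inputs, and it cancels in their difference. Under this condition on
$L_1+L_2$, the mean field processes $\bar V^j$ therefore satisfy
\[
\sup_{t\ge0}\E\big[(V^j_t-\bar V^j_t)^2\big]\le C/N .
\]
The rate stated in \cite{SMT} is $N^{-2/3}$. Their weight is at most $3/2$, so
the bound $C/N$ also holds for their cost $h$.

\subsection*{An unbounded weight, and the sign in (S10)}

Let $\D=[-1,1]$, let $\pi(x)$ be the point of $\D$ nearest to $x$, and put
$\delta(x)=x-\pi(x)$ and $\psi(z)=\min\{(z-2)_+,1\}$. For $\beta\ge\frac12$,
take $a=2$, $q=3$, $x_{ini}=2$, $f(z)=z^2/4$ and
\[
g=(1+|\delta|)^{1/3},\quad b_0=-19\pi-\beta\delta,\quad b_2=-\delta,\quad
b_1(x,y)=\frac{\psi(y-x)}{g(x)} .
\]
The coefficients are Lipschitz, so Assumption \ref{ass} holds. Both $\pi$ and
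$\delta$ are non-decreasing and $1$-Lipschitz, which gives (A0), and (A1) with
$c_0=6$. Conditions (A2) and (A4)--(A7) hold with $c_2=0$, $\breve c_1=2$ and
$\grave c_1=3$. Since $0\le b_1\le1$, (S15) holds. For $U=X^j$ or $U=\bar X^j$,
It\^o's formula shows that $\delta(U)^2$ is a non-negative supermartingale.
Hence $\E[g(U_t)^6]\le4$, which gives (S16) and (A8).

For $s=|\delta(x)|>0$ we have $\chi(x)=-s/(3(1+s))$ and $-2\le\theta\le0$, so
\[
T\big(x,y,b_1(x,z)\big)-\tfrac12\chi(x)^2\le-\frac{18+(\beta-2)s}{3(1+s)} .
\]
For $\beta\ge21$ this gives (A3), and Theorem \ref{main} applies.

Now let $\beta=\frac12$. The same bound gives (S9) and (S10) with $a_0=40$, so
all of (S6)--(S16) hold. We show that nevertheless, for every $N$,
\[
\E\big[h(X^1_t,\bar X^1_t)\big]\longrightarrow\infty\qquad(t\to\infty). \tag{8}
\]
Put $Z^j_t=\exp(-W^j_t-t)$. Let $U$ be $X^j$ or $\bar X^j$, with input
$u\in[0,1]$. Its equation is linear until it reaches $\D$, and it stays in $\D$
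afterwards because $\delta(U)^2$ is a non-negative supermartingale. Thus
\[
\delta(U_t)=Z^j_t\Big(1-\int_0^t\frac{19-u_s}{Z^j_s}\,ds\Big)_+ . \tag{9}
\]
Paths on which $W^j$ falls quickly and far show that the support of
$\bar\mu_t$ is unbounded above for $t>0$. So the input $v^1_t$ of $\bar X^1$ is
strictly positive for $t>0$.

On path space, let $Q$ be the law with density $(Z^1_t)^2$ up to each time $t$.
By Girsanov's theorem, $Z^1_t=\exp(t-\widetilde W_t)$, where
$\widetilde W,W^2,\dots,W^N$ are independent Wiener processes under $Q$.
Consider the event
\[
\Big\{\int_0^\infty\frac{ds}{Z^1_s}\le\frac1{38}\Big\}\cap
\bigcap_{k=2}^N\Big\{\sup_tZ^k_t\le2\Big\}.
\]
It has positive $Q$-probability. Indeed, the integral is finite almost surely,
and by the Markov property it is small with positive probability after a quick
initial fall of $\widetilde W$. Each of the other events has probability at
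least $\frac12$, since $Z^k$ is a positive supermartingale, and the $N$ events
are independent.

On this event, (9) shows that $X^1_t$ and $\bar X^1_t$ are at least
$1+Z^1_t/2$, which tends to infinity, while $X^k_t\le3$ for $k\ge2$. Hence the
input of $X^1$ vanishes, and
\[
\frac{h(X^1_t,\bar X^1_t)}{(Z^1_t)^2}
 =\frac{g(X^1_t)g(\bar X^1_t)}4
  \Big(\int_0^t\frac{v^1_s}{Z^1_s}\,ds\Big)^2\longrightarrow\infty .
\]
The $Q$-expectation of the left side is $\E[h(X^1_t,\bar X^1_t)]$, so Fatou's
lemma gives (8).

\end{document}
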